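\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tO}{\tilde O}
\newcommand{\ud}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Tuning before mixing]{Tuning before mixing: finite-time guarantees for adaptive parallel tempering}
\author{Claude}
\date{Autonomous unpublished manuscript}

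\begin{abstract}
We prove finite-time bounds for parallel tempering whose proposals are tuned by the robust adaptive Metropolis rule. The increments have a randomised length, the step sizes are fixed by the length of the run, and the initial state has polynomially bounded energy. We assume that, after an unknown linear change of variables, the potential has a Hessian bounded above and level sets obeying two growth conditions. For a fixed temperature ladder, we show that the proposals learn the unknown shape up to polynomial factors in polynomial time, however slowly the chain mixes. The sampler then competes, up to a polynomial, with every choice of local Gaussian proposals. For Gaussian mixtures with an unknown common covariance we also adapt the temperatures. With a suitable number of levels, the running time is polynomial in the dimension, the inverse of the smallest weight, the inverse accuracy, and the \emph{logarithms} of the separation and of the extreme eigenvalues of the covariance. In contrast, proposals shaped by the covariances of the tempered targets can have a cost at least linear in the separation.
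\end{abstract}

\maketitle

\section{Introduction}

Consider the problem of computing
\[
\pi(f)=\int_{\R^d}f(x)\pi(x)\,\ud x,\qquad \pi\propto e^{-U},
\]
from evaluations of the potential $U$. Two things commonly defeat the random-walk Metropolis algorithm. The first is poor conditioning, which is treated by learning a proposal shape during the run \cite{haario,vihola}. The second is multimodality, which is treated by tempering.

Miasojedow, Moulines and Vihola \cite{mmv} combined the two remedies. Their parallel tempering algorithm learns one proposal for each temperature, and moves the temperatures towards the swap acceptance rate recommended in \cite{arr}. They proved a strong law of large numbers and the convergence of the temperatures. In their hardest mixture experiment, the robust adaptive Metropolis (RAM) rule of \cite{vihola} outperformed covariance estimation. They suggested that RAM learns the shape of the individual modes, but their theory does not cover this variant and gives no running times.

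The difficulty in obtaining running times is a circularity. The usual theory of adaptive MCMC \cite{am,rr} controls the adaptation through mixing bounds that hold for all the parameter values visited. But a badly tuned chain may need exponential time to mix, and this is the reason for tuning it.

We show that the tuning does not have to wait for the mixing. For a class of multimodal targets, started at polynomially bounded energy, RAM with increments of randomised length finds the local shape at every level of a fixed ladder in polynomial time (Theorem \ref{th:shape}). No mixing assumption is made, and the class contains targets on which tempering is exponentially slow. An oracle inequality follows: if some local Gaussian proposals give a polynomial relaxation time, then the adaptive sampler is polynomial too (Theorem \ref{th:oracle}). For Gaussian mixtures with a common covariance we analyse the complete algorithm, temperature adaptation included (Theorem \ref{th:mixture}). The conditioning and the distance between the modes enter only through their logarithms. Covariance-shaped proposals do not have this property (Proposition \ref{pr:cov}).

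Earlier quantitative results treat the two difficulties separately. Log-concave densities can be rounded in polynomial time \cite{lv}, and recent work bounds the cost of learning a preconditioner in stages from a chain that mixes at each stage \cite{hmn,hl}. Finite-sample bounds for adaptive chains are also known under curvature assumptions \cite{ps}. For mixtures of translates, simulated tempering with prescribed parameters has running times polynomial in the separation itself \cite{glr,zhou}. For parallel tempering with prescribed parameters, the general bounds of \cite{wsh1} and \cite{ls} are respectively exponential in the number of modes and quasi-polynomial; see \cite{rudzis} for a different recent approach. We know of no earlier polynomial bound for a sampler that learns both its temperatures and its proposal shapes on multimodal targets.

Our starting point is that a reversible chain quickly becomes \emph{locally stationary}, whether or not it mixes. This idea is due to \cite{bal,cheng,liu} for non-adaptive chains. We carry it over to adaptive chains, using the freezing argument of \cite{rr}. The main new step is a Fourier representation of the RAM mean field under an arbitrary locally stationary law. It shows that directions in which the proposal is too short grow faster than the average direction.

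Section \ref{sec:alg} defines the algorithm, Section \ref{sec:theory} states the results, and Section \ref{sec:ex} gives examples. The proofs are collected in Section \ref{sec:proofs}.

\section{Algorithm}\label{sec:alg}

\subsection{Parallel tempering algorithm}

Let $\pi_\beta\propto e^{-\beta U}$, and let $\bbeta$ be a ladder $1=\beta^{(1)}>\dots>\beta^{(L)}>0$. On $(\R^d)^L$ define the energy and the joint target by
\[
W_{\bbeta}(x)=\sum_{\ell=1}^L\beta^{(\ell)}U(x^{(\ell)}),\qquad \bpi_{\bbeta}\propto e^{-W_{\bbeta}} .
\]
An iteration has two halves, $\bX_{n-1}\to\bar\bX_{n-1}\to\bX_n$.

The first half applies the swap kernel $\bS$. It draws $\ell$ uniformly from $\{1,\dots,L-1\}$ and exchanges coordinates $\ell$ and $\ell+1$ with probability
\[
\varpi^{(\ell)}_{\bbeta}(x)=1\wedge\exp\big\{-(\beta^{(\ell)}-\beta^{(\ell+1)})\big(U(x^{(\ell+1)})-U(x^{(\ell)})\big)\big\}.
\]
If $L=1$, then $\bS$ is the identity.

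The second half applies $\bM=M_1\cdots M_L$, where $M_\ell$ is a Metropolis update of coordinate $\ell$ with target $\pi_{\beta^{(\ell)}}$. Its increment is $\Gamma^{(\ell)}Z$, where $\Gamma^{(\ell)}$ is an invertible matrix and
\begin{equation}\label{eq:Z}
Z=\tau G,\qquad G\sim N(0,I),\quad \tau\sim\mathrm{Uniform}(0,1)\quad\text{independent}.
\end{equation}
The kernels $\bS$, $M_\ell$ and $\bM$ are reversible for $\bpi_{\bbeta}$.

\subsection{Adaptation}

Let $\alpha^*=0.234$. At level $\ell$ and iteration $n$, write $\alpha$ for the Metropolis acceptance probability and $u=Z/|Z|$. The RAM update is
\begin{equation}\label{eq:ram}
\Gamma_n^{(\ell)}\Gamma_n^{(\ell)\top}=\Gamma_{n-1}^{(\ell)}\big[I+\gamma_2(\alpha-\alpha^*)uu^\top\big]\Gamma_{n-1}^{(\ell)\top}.
\end{equation}
The ladder is either fixed, in which case we put $\gamma_1=0$, or adapted as in \cite{mmv}:
\begin{equation}\label{eq:rho}
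\beta_n^{(\ell+1)}=\beta_n^{(\ell)}\exp\big(-e^{\rho_n^{(\ell)}}\big),\qquad
\rho_n^{(\ell)}=1\wedge\Big(\rho_{n-1}^{(\ell)}+\gamma_1\big[\varpi^{(\ell)}_{\bbeta_{n-1}}(\bX_n)-\alpha^*\big]\Big).
\end{equation}

\subsection{Implementation details}

This is the RAM variant of \cite{mmv}, with the direction $u$ defined as in \cite{vihola}, and with the following choices. The increments contain the factor $\tau$, which keeps them spherically symmetric and makes short steps reasonably likely. The step sizes are constant and depend only on the number $N\ge3$ of iterations. The parameters $\rho^{(\ell)}$ are truncated from above only, and the matrices $\Gamma^{(\ell)}$ are not constrained at all. An iteration costs $L$ evaluations of $U$ and $O(Ld^2)$ arithmetic operations.

\section{Theoretical results}\label{sec:theory}

\subsection{Formal definitions and assumptions}

The letter $C$ denotes universal constants. The size of a problem is measured by a number $Q\ge d+L$. The assumptions involve an invertible matrix $A$, the \emph{local shape}. The algorithm knows neither $A$ nor $Q$. Put
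\[
R_n^{(\ell)}=\big(\beta_n^{(\ell)}\big)^{1/2}A^{-1}\Gamma_n^{(\ell)} .
\]

\begin{itemize}
\item[(\textbf{A1})] The function $U_A(x)=U(Ax)$ is $C^2$, and
\begin{enumerate}[(i)]
\item $U_A\ge0$ and $\nabla^2U_A\preceq I$;
\item for $t\in\R$ and $h\ge1$, every straight line meets $\{|U_A-t|\le h\}$ in a set of length at most $Q\sqrt h$;
\item for $t\ge1$, the set $\{U_A\le t\}$ has volume at most $e^Qt^{d/2}$.
\end{enumerate}
\item[(\textbf{A2})] The initial values are deterministic, $W_{\bbeta_0}(\bX_0)\le Q$, $\beta_0^{(L)}\ge e^{-Q}$, and the singular values of each $R_0^{(\ell)}$ lie in $[e^{-Q},e^Q]$.
\end{itemize}
No lower bound is imposed on the Hessian, and the initial proposals may be wrong by exponential factors.

\subsection{Learning the local shape}

\begin{theorem}\label{th:shape}
Assume (A1)--(A2), let the ladder be fixed, and let $\gamma_2=N^{-1/2}$. Let $\mathsf G_n$ be the event that all singular values of $R_n^{(1)},\dots,R_n^{(L)}$ lie in $[Q^{-C},Q^C]$. For a universal constant $C$,
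\[
\frac1N\sum_{n=1}^{N}\Prob(\mathsf G_n^c)\le (Q\log N)^C\,N^{-1/8}.
\]
\end{theorem}

The bound contains no spectral gap, barrier height or distance between modes.

\subsection{An oracle inequality}

For a $\bpi_{\bbeta}$-reversible kernel $P$, let $\cE_P(F)=\langle F,F-PF\rangle_{L^2(\bpi_{\bbeta})}$. Consider a competitor that uses the same ladder and Metropolis kernels $M_\ell^\circ$ with increments $N(0,\Sigma^{(\ell)})$. Its relaxation time $T$ is the best constant in
\begin{equation}\label{eq:T}
\Var_{\bpi_{\bbeta}}(F)\le T\Big\{\cE_{\bS}(F)+\sum_{\ell=1}^L\cE_{M^\circ_\ell}(F)\Big\}.
\end{equation}
Thus $T$ is at most the inverse spectral gap of any random scan of these kernels.

\begin{theorem}\label{th:oracle}
Under the conditions of Theorem \ref{th:shape}, let $a\ge1$, and let $T$ be the relaxation time of any competitor with $\beta^{(\ell)}\tr(A^{-1}\Sigma^{(\ell)}A^{-\top})\le a$ for all $\ell$. Then, for every measurable $f$ with $|f|\le1$,
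\[
\E\Big|\frac1N\sum_{n=1}^Nf(X_n^{(1)})-\pi(f)\Big|\le (Q\log N)^C\sqrt T\,N^{-1/(128a)} .
\]
\end{theorem}

The trace condition says that the competitor's moves are local. When the modes are Gaussian with covariance $AA^\top$, the classical choice $\Sigma^{(\ell)}=2.38^2AA^\top/(d\beta^{(\ell)})$ satisfies it with $a=6$.

\subsection{Joint adaptation of temperatures and proposals}

Let $\pi=\sum_{k=1}^Kw_kN(c_k,\Sigma_*)$ and $w=\min_kw_k>0$. Measure distances by $|\Sigma_*^{-1/2}(x-y)|$, and let $D\ge2$ bound the distances between the centres.

\begin{theorem}\label{th:mixture}
There is a universal constant $C$ for which the following holds. Suppose that
\[
L\ge1+C\sqrt d\,\log(2/w)\log D,\qquad Q\ge d+L+1/w,
\]
that the eigenvalues of $\Sigma_*$ lie in $[e^{-Q},e^Q]$, and that each $X_0^{(\ell)}$ is a point within distance $Q$ of some centre. Run \eqref{eq:ram}--\eqref{eq:rho} from $\Gamma_0^{(\ell)}=I$ and $\rho_0^{(\ell)}=1$, with $\gamma_1=N^{-23/24}$ and $\gamma_2=N^{-1/2}$. Then, for every measurable $f$ with $|f|\le1$,
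\[
\E\Big|\frac1N\sum_{n=1}^Nf(X_n^{(1)})-\pi(f)\Big|\le(Q\log N)^C\,N^{-1/24}.
\]
\end{theorem}

All the chains may start in the same mode. The algorithm finds the other modes, their weights and the shape by itself.

\begin{remark}
The polynomials have high degree and have not been optimised. We do not treat starting points of exponentially large energy, or purely Gaussian increments. The temperature adaptation is analysed only for the targets of Theorem \ref{th:mixture}.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Targets with a local shape}\label{sec:class}

Suppose that (A1)(i) holds and that
\[
\big|U_A-\min_{k\le K}V_k\big|\le b_0,
\]
where each $V_k$ is $\kappa^{-1}$-strongly convex. If $|U_A-t|\le h$, then $|V_k-t|\le h+b_0$ for some $k$. On a line, the latter set consists of at most two intervals on which $V_k$ is monotone, each of length at most $2\sqrt{\kappa(h+b_0)}$. Also $V_k\ge-b_0$, so $\{U_A\le t\}$ is covered by $K$ balls of radius $\sqrt{2\kappa(t+2b_0)}$. Hence (A1) holds with $Q$ polynomial in $d,L,K,\kappa$ and $b_0$.

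This covers all mixtures $e^{-U_A}=\sum_ke^{-V_k}$ with $\kappa^{-1}I\preceq\nabla^2V_k\preceq I$, normalised so that $\min U=0$. Indeed, one can take $b_0=\log K$, and $\nabla^2U_A$ is an average of the $\nabla^2V_k$ minus a covariance matrix. The weights and locations are arbitrary, and the shapes may differ. In particular, Theorem \ref{th:shape} applies to Gaussian mixtures with unequal variances, on which tempering can be exponentially slow \cite{wsh2}. It also applies to rugged potentials such as $|x|^2/(2\kappa)+\frac12\sum_i(1+\cos x_i)$, which has exponentially many local minima for large $\kappa$.

\subsection{The global covariance is the wrong shape}

The default algorithm of \cite{mmv} aims for a multiple of the covariance of $\pi_{\beta^{(\ell)}}$ at level $\ell$. No choice of the multiples and of the ladder makes these kernels efficient.

\begin{proposition}\label{pr:cov}
Let $d=3$, $D\ge2$ and $\pi=\frac12N(De_1,I)+\frac12N(-De_1,I)$. For every ladder and all $\sigma_\ell>0$, the relaxation time \eqref{eq:T} for $\Sigma^{(\ell)}=\sigma_\ell^2\operatorname{Cov}(\pi_{\beta^{(\ell)}})$ satisfies $LT\ge D/C$.
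\end{proposition}

For the same target, Theorem \ref{th:mixture} gives a cost polynomial in $\log D$.

\section{Proofs}\label{sec:proofs}

We write $x\lesssim y$ if $x\le(Q\log N)^Cy$, and $x=\tO(y)$ if $|x|\lesssim y$. We may assume that $N\ge(Q\log N)^{C}$ for a large $C$, since the theorems are trivial otherwise. Because $Z$ is spherically symmetric, the choice of square root in \eqref{eq:ram} does not affect the law of the chain, and the algorithm commutes with linear maps (see \cite[Theorem 5]{vihola}). We therefore take $A=I$.

\subsection{Proof of Theorem \ref{th:shape}}

The lemmas of this subsection hold under (A1)--(A2), both for a fixed ladder and for the adaptation in Theorem \ref{th:mixture}. In either case $\log(1/\beta^{(L)}_n)\lesssim1$. One iteration changes $\log\beta^{(\ell)}$ and $\log(\beta^{(\ell)}-\beta^{(\ell+1)})$ by $\tO(\gamma_1)$.

Put $W_n=W_{\bbeta_n}(\bX_n)$. A \emph{move} is a swap or a Metropolis update of one level. A proposed move that raises the energy by $t>0$ is accepted with probability $e^{-t}$. We call an accepted move \emph{large} if $t>10\log N$.

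Divide the run into $N_b=\lfloor N/m\rfloor$ blocks of $m=\lfloor N^{1/8}\rfloor$ iterations. When discussing one block, we condition on the past, restart the clock at $0$, and assume that $W_0\le N^2$. The symbols $\bbeta,W,\bpi,\bS,\bM,R$ then refer to the parameters at the start of the block.

Let $\xi_0,\dots,\xi_{2m}$ be the Markov chain that applies $\bS$ and $\bM$ alternately, with $\xi_0$ uniform on the ball of radius $N^{-3}$ about $\bX_0$ in $\R^{dL}$.

\begin{lemma}\label{le:couple}
The paths $(\bX_0,\bar\bX_0,\bX_1,\dots,\bX_m)$ and $(\xi_0,\dots,\xi_{2m})$ can be coupled so that, with probability $1-\tO(N^{-1/4})$, corresponding states are within distance $N^{-3}$ and $\xi$ makes no large move. On this event $W(\xi_j)\le W_0+\tO(m)\le2N^2$, and $W$ differs by at most $1$ between corresponding states.
\end{lemma}

\begin{proof}
By \eqref{eq:ram}, we may take $\Gamma^{(\ell)}_n=\Gamma^{(\ell)}_0\Xi^{(\ell)}_n$ with $\|\Xi^{(\ell)}_n-I\|\le Cm\gamma_2$ throughout the block. The proposal laws therefore change by $\tO(m\gamma_2)$ in total variation. Since $|r^p-r^{q}|\le|\log(p/q)|$ for $r\in[0,1]$ and $p,q>0$, the acceptance probabilities change by $\tO(m\gamma_1)$. Hence the adaptive path is within total variation $\tO(m^2\gamma_2)=\tO(N^{-1/4})$ of the path of the frozen chain started at $\bX_0$.

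From $W\ge0$ and $\nabla^2W\preceq I$ we get $|\nabla W|\le\sqrt{2W}$. Every acceptance probability has the form $1\wedge e^{W(x)-W(x')}$, where $x'$ is a translate or a permutation of $x$. Its gradient in $x$ has norm at most $2\sqrt{2(W(x)+1)}$. Drive the frozen chain and $\xi$ by the same indices, increments and uniform variables. Their distance stays constant while they make the same decisions. Until $\xi$ makes a large move, each decision differs with probability $O(N^{-2})$. Finally, a move is large with probability at most $N^{-10}$.
\end{proof}

Let $f_j$ be the density of $\xi_j$ with respect to $\bpi$, and let $P_j\in\{\bS,\bM\}$ be the kernel from $\xi_j$ to $\xi_{j+1}$. Define
\[
\epsilon_j=\iint\bpi(\ud x)P_j(x,\ud y)\Big(\sqrt{f_j(x)}-\sqrt{f_{j+1}(y)}\Big)^2,\qquad
\delta=\frac1m\Big(1+\sum_{j<2m}\epsilon_j\Big),
\]
so that $N^{-1/8}\le\delta\le5$. Define $F,F_-,F_+\ge0$ by letting $F^2$, $F_-^2$ and $F_+^2$ be the averages of $f_j$, $f_{j-1}$ and $f_{j+1}$ over odd $j$. Put $\mu=F^2\bpi$. The next lemma says that $\mu$ is locally stationary unless the energy falls.

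\begin{lemma}\label{le:local}
We have $\cE_{M_\ell}(F)\le\delta$, $\cE_{\bS}(F)\le18\delta$ and $\|F^2-F_+^2\|_{L^1(\bpi)}\le6\sqrt\delta$. Moreover,
\begin{equation}\label{eq:budget}
m\delta\le\E[W_0-W_m]+\tO(1+m\gamma_1W_0).
\end{equation}
\end{lemma}

\begin{proof}
Each $M_\ell$ is a positive operator, as in \cite{bax}: the increment density has a nonnegative Fourier transform, and $\pi_\beta(x)\wedge\pi_\beta(y)=\int_0^\infty\1\{\pi_\beta(x)>t\}\1\{\pi_\beta(y)>t\}\ud t$. The $M_\ell$ commute, so $0\preceq\bM\preceq M_\ell$.

By convexity of $(p,q)\mapsto(\sqrt p-\sqrt q)^2$,
\begin{gather*}
\iint\bpi(\ud x)\bS(x,\ud y)\big(F_-(x)-F(y)\big)^2\le\delta,\\
\iint\bpi(\ud x)\bM(x,\ud y)\big(F(x)-F_+(y)\big)^2\le\delta .
\end{gather*}
Positivity gives $2\langle F,\bM F_+\rangle\le\langle F,\bM F\rangle+\langle F_+,\bM F_+\rangle$, so $\cE_{M_\ell}(F)\le\cE_{\bM}(F)\le\delta$. The triangle inequality then gives $\|F-F_+\|_2\le3\sqrt\delta$, and hence the $L^1$ bound. Since $\|F_+-F_-\|_2^2\le2/m\le2\delta$, it also gives $\sqrt{2\cE_{\bS}(F)}\le6\sqrt\delta$.

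To prove \eqref{eq:budget}, put $\Delta_j=\log f_j(\xi_j)-\log f_{j+1}(\xi_{j+1})$. Then $\epsilon_j=2-2\E e^{-\Delta_j/2}\le\E[\Delta_j\wedge2]$, so
\begin{equation}\label{eq:ent}
\sum_j\epsilon_j\le\E\Big[4m\wedge\sum_j\Delta_j\Big].
\end{equation}
If $p_j$ is the Lebesgue density of $\xi_j$, then
\[
\sum_j\Delta_j=W(\xi_0)-W(\xi_{2m})+\log p_0(\xi_0)-\log p_{2m}(\xi_{2m}).
\]
Here $\log p_0\lesssim1$. By (A1)(iii), the volume $v$ of $\{W\le2N^2\}$ satisfies $\log v\lesssim1$. The probability that $\xi_{2m}$ lies in this set and $p_{2m}(\xi_{2m})\le1/(Nv)$ is at most $1/N$. Also $W_m=(1+\tO(m\gamma_1))W(\bX_m)$. By Lemma \ref{le:couple}, there is thus an event $\Omega$ with $\Prob(\Omega^c)\lesssim N^{-1/4}$ on which
\[
\sum_j\Delta_j\le W_0-W_m+\tO(1+m\gamma_1W_0).
\]

The event $\Omega^c$ contributes at most $4m\Prob(\Omega^c)\lesssim1$ to \eqref{eq:ent}. It remains to bound $\E[(W_m-W_0)_+;\Omega^c]$. Now $W_m-W_0$ is at most $\tO(m\gamma_1W_0)$ plus twice the sum of the rises caused by moves. Moves that are not large contribute $\tO(m)$ to this sum, and large moves contribute $\tO(mN^{-10})$ in expectation. The expectation in question is therefore $\tO(1+m\gamma_1W_0)$.
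\end{proof}

Fix a level $\ell$ and write $R=R^{(\ell)}$. For $z\in\R^d$, let $x+z$ denote the configuration $x$ with coordinate $\ell$ shifted by $z/\sqrt{\beta^{(\ell)}}$. The function $z\mapsto W(x+z)$ has Hessian at most $I$ and satisfies (A1)(ii). Identifying measures with their Lebesgue densities, put $r_z(x)=\bpi(x+z)/\bpi(x)$ and
\begin{gather*}
\cD(z)=\int\big[\bpi(x)\wedge\bpi(x+z)\big]\big(F(x)-F(x+z)\big)^2\ud x,\\
\bar\alpha(z)=\mu(1\wedge r_z),\qquad o(z)=\int\mu(x)\wedge\mu(x+z)\,\ud x .
\end{gather*}
Then $\cD(z)=\cD(-z)\le2$, and $\E\cD(RZ)\le2\delta$ by Lemma \ref{le:local}.

\begin{lemma}\label{le:shift}
For all $z\in\R^d$ and $h>0$,
\begin{enumerate}[(i)]
\item $|\bar\alpha(z)-o(z)|\le2\sqrt{\cD(z)}$;
\item $\mu(r_z>e^h)\le e^{-h}+2\sqrt{\cD(z)}$;
\item $1-o(z)\le|z|+4\cD(z)^{1/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:defect}
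\int\big[\bpi(x)\wedge\bpi(x+z)\big]\,\big|F(x)^2-F(x+z)^2\big|\,\ud x\le2\sqrt{\cD(z)} .
\end{equation}
The ratio of $\mu(x)\wedge\mu(x+z)$ to $\bpi(x)\wedge\bpi(x+z)$ lies between $F(x)^2$ and $F(x+z)^2$, which gives (i). Replacing $F(x)^2$ by $F(x+z)^2$ in $\mu(r_z>e^h)$ gives (ii).

The same replacement, with the shift $-z$, gives
\[
\mu\big[(1-1/r_{-z})_+\big]\le\mu\big[r_z(1-r_z)_+\big]+2\sqrt{\cD(z)}.
\]
The Hessian bound gives $r_zr_{-z}\ge e^{-|z|^2}$, so $(1-1/r_{-z})_+\ge(1-r_z)_+-|z|^2$. Therefore
\[
(1-\bar\alpha(z))^2\le\mu\big[(1-r_z)_+^2\big]\le|z|^2+2\sqrt{\cD(z)} .
\]
Together with (i), this proves (iii), which is trivial when $\cD(z)>1$.
\end{proof}

\begin{lemma}\label{le:compare}
Let $\Lambda\ge1\vee\|R\|$ and $t_0=1/(2\Lambda\sqrt d)$. If $y\sim N(0,\Sigma)$ with $0\preceq\Sigma\preceq t_0^2RR^\top/(8d)$, then $\E\cD(y)\le C\delta/t_0$.
\end{lemma}

\begin{proof}
Fix $t\in[t_0/2,t_0]$, and let $z\sim N(0,t^2RR^\top-\Sigma)$ be independent of $y$. Then $z-y$ has the law of $tRG$. The density of $z$ is at most $(1-\frac1{2d})^{-d/2}\le\sqrt2$ times that of $tRG$.

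We have $\E|z|^2\le1/4$. By symmetry and the Hessian bound, for each $x$ the event $\bpi(x+z)\ge e^{-1/2}\bpi(x)$ has probability at least $3/8$. On this event, pass from $x$ to $x+y$ through $x+z$. This gives
\[
\tfrac38\E\cD(y)\le2e^{1/2}\big\{\E\cD(z)+\E\cD(z-y)\big\}\le C\,\E\cD(tRG).
\]
Average over $t$ and use \eqref{eq:Z}.
\end{proof}

We now compute the mean field of \eqref{eq:ram} under $\mu$. Put
\[
H(x)=d\,\E\big[(1\wedge r_{RZ}(x)-\alpha^*)uu^\top\big].
\]
The function $o$ is continuous and $o(0)=1$. It is positive definite, being an integral of autocorrelations of the sets $\{\mu>t\}$. By Bochner's theorem, $o(z)=\E\cos(\omega\cdot z)$ for some random vector $\omega$.

Let $Y$ have density $\frac d2y^{d/2-1}$ on $(0,1)$. For $\eta\in\R^d$,
\[
d\,\E\big[\cos(\eta\cdot G)uu^\top\big]=\E\big[(I-Y\eta\eta^\top)e^{-Y|\eta|^2/2}\big].
\]
To see this, insert $|G|^{-2}=\frac12\int_0^\infty e^{-t|G|^2/2}\ud t$, evaluate the Gaussian integral, and substitute $y=1/(1+t)$. Take $\tau,Y,\omega$ independent, and put
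\[
\zeta=\tau\sqrt Y\,R^\top\omega,\qquad b=\E e^{-|\zeta|^2/2},\qquad B=\E\big[\zeta\zeta^\top e^{-|\zeta|^2/2}\big]\succeq0 .
\]
Lemma \ref{le:shift}(i) now gives the representation
\begin{equation}\label{eq:field}
\big\|\mu(H)-\{(b-\alpha^*)I-B\}\big\|\le3d\sqrt\delta .
\end{equation}

We follow $R$ through the three functions
\[
\Psi_\pm=\log\tr\big[(R^\top R)^{\pm1}\big],\qquad \Psi_0=d^{-1}\log\det(R^\top R),
\]
which satisfy $-\Psi_-\le\Psi_0\le\Psi_+$. Let $\Pi_\pm=e^{-\Psi_\pm}(R^\top R)^{\pm1}$ and $\Pi_0=I/d$. These matrices have trace one.

\begin{lemma}\label{le:field}
There are universal constants $C_1,\dots,C_4$ with the following properties. Put $k_0=(C_1+2)\log Q$ and $\theta=Q^{-C_2}/(8d)$, and suppose that $\delta\le Q^{-C_4}$.
\begin{enumerate}[(a)]
\item If $\Psi_+\ge C_1\log Q$, then $b\le0.1$.
\item If $\Psi_+\le-C_1\log Q$, then $b-\tr B\ge1/2$.
\item If $\Psi_+\le k_0$, then $b\ge1/2$ or $\tr B\ge8d\theta$.
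\item If $\Psi_+\le k_0$ and $\Psi_-\ge C_3\log Q$, then $\tr(\Pi_-B)\le\theta/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
The constants are chosen sufficiently large in the order $C_1,C_2,C_3,C_4$.

(a) Condition on $\tau$ and on the part of $G$ orthogonal to a top right singular vector of $R$. Then $RZ$ lies on a line and has density at most $1/(\tau\|R\|)$ there. By (A1)(ii) and $1\wedge t\le\sqrt t$, for every $x$,
\[
\Prob\big(|\log r_{RZ}(x)|\le10\big)\le2\big(Q\sqrt{10}/\|R\|\big)^{1/2}.
\]
By Lemma \ref{le:shift}(i)--(ii), $\E o(RZ)$ exceeds this bound by at most $2e^{-10}+6\sqrt\delta$. Since $\|R\|^2\ge e^{\Psi_+}/d$, we get $\E o(RZ)\le1/400$. As $\tau$ is uniform and $0\le o\le1$,
\[
b=\E o(\sqrt YRZ)\le\E\big[1\wedge(400\sqrt Y)^{-1}\big]\le\tfrac1{20}\E Y^{-1/4}\le0.1 .
\]

(b) Lemma \ref{le:shift}(iii) gives $1-b\le1-\E o(RZ)\le e^{\Psi_+/2}+5\delta^{1/4}$. Also $\tr B\le2(1-b)$, because $te^{-t}\le1-e^{-t}$.

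(c) Put $\Lambda=e^{k_0/2}$, $t_1=1/(100\Lambda)$ and $\Theta=\sqrt Y|R^\top\omega|$. Lemma \ref{le:shift}(iii) gives
\[
\E\big[1-e^{-\tau^2|R^\top\omega|^2/2}\,\big|\,\tau\le t_1\big]\le0.01+4(2\delta/t_1)^{1/4}\le0.02 ,
\]
so $\Prob(\Theta>4/t_1)\le0.05$. If $b<1/2$, then $\Prob(\Theta\le1)\le e^{1/2}/2<0.83$. For $\Theta\ge1$ we have $\int_0^1t^2\Theta^2e^{-t^2\Theta^2/2}\ud t\ge0.2/\Theta$. Hence $\tr B\ge t_1/200\ge Q^{-C_2}$.

(d) Let $v$ be a unit vector. Take $t_0$ from Lemma \ref{le:compare} with the same $\Lambda$, and put $\varepsilon^2=t_0^2/(8d)$. Apply that lemma and Lemma \ref{le:shift}(iii) to $y\sim N(0,\varepsilon^2Rvv^\top R^\top)$:
\begin{align*}
v^\top Bv&\le\E\big[1\wedge(\omega\cdot Rv)^2\big]\le3\varepsilon^{-2}\E\big[1-e^{-\varepsilon^2(\omega\cdot Rv)^2/2}\big]\\
&=3\varepsilon^{-2}\E[1-o(y)]\le3\varepsilon^{-2}\big\{|Rv|+C(\delta/t_0)^{1/4}\big\}.
\end{align*}
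Average over the eigenvectors of $\Pi_-$, weighted by its eigenvalues. The average of $|Rv|^2$ is $de^{-\Psi_-}$, and the claim follows.
\end{proof}

Number the blocks $i=0,\dots,N_b-1$, and let $\delta_i$ and $F_i$ be the values of $\delta$ and $F$ in block $i$. They are determined at time $im$. Call a block \emph{tuned} if, at its start, all singular values of all the $R^{(\ell)}$ lie in $[Q^{-C_5},Q^{C_5}]$.

\begin{proposition}\label{pr:count}
Let $\sigma\le N_b$ be a stopping time for the sequence of blocks, with $W_{im}\le N^2$ for $i<\sigma$. For a universal $C_5$,
\[
\E\sum_{i<\sigma}\big(\delta_i+\1\{i\text{ is not tuned}\}\big)\lesssim N_bN^{-1/8}+\gamma_1\E\sum_{i<\sigma}W_{im}.
\]
\end{proposition}

\begin{proof}
Sum \eqref{eq:budget} over $i<\sigma$. The energy terms telescope to $W_0-\E W_{\sigma m}\le Q$. This proves the bound for $\sum\delta_i$.

We use the following counting principle. Suppose that $V_i\ge0$ and the events $\mathsf A_i,\mathsf A_i'$ are determined at time $im$, and that $V_0\lesssim1$. Suppose also that, on $\{i<\sigma\}$,
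\begin{equation}\label{eq:drift}
\E[V_{i+1}-V_i\mid\text{past}]\le m\gamma\big\{-Q^{-C}\1_{\mathsf A_i}+\tO(\delta_i+\1_{\mathsf A_i'})\big\}.
\end{equation}
Summation then gives
\begin{equation}\label{eq:count}
\E\sum_{i<\sigma}\1_{\mathsf A_i}\lesssim\frac1{m\gamma}+\E\sum_{i<\sigma}(\delta_i+\1_{\mathsf A_i'}).
\end{equation}
Let $\chi(t)=t^2/2$ for $0\le t\le1$, and $\chi(t)=t-1/2$ for $t>1$.

Fix a level. By \eqref{eq:ram} and the Sherman--Morrison formula, one iteration changes $\Psi_+$, $\Psi_0$ and $-\Psi_-$ by
\[
\gamma_2(\alpha-\alpha^*)u^\top\Pi u+\tO(\gamma_2^2+\gamma_1),
\]
with $\Pi=\Pi_+,\Pi_0,\Pi_-$ respectively. With the square roots used in Lemma \ref{le:couple}, both $\Pi$ and $H(x)$ vary by $\tO(m\gamma_2)$ as the parameters change within a block. Also, $H$ differs by $\tO(N^{-2})$ between coupled states. So the expected change over a block is
\[
\frac{m\gamma_2}d\big\{\tr(\Pi\mu(H))+\tO(N^{-1/4})\big\},
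\]
and the actual change is always $\tO(m\gamma_2)$. We call $\tr(\Pi\mu(H))$ the drift. In \eqref{eq:drift}, the term $\tO(\delta_i)$ absorbs the error above and the second-order Taylor remainders. It also absorbs all blocks with $\delta_i>Q^{-C_4}$. We may therefore use Lemma \ref{le:field}. We enlarge $C_4$ so that $6dQ^{-C_4/2}\le\theta/16$.

First take $V=\chi\big((|\Psi_+|-C_1\log Q)_+\big)$. By \eqref{eq:field}, the drift of $\Psi_+$ is at most $-0.1$ in case (a) and at least $0.2$ in case (b). Thus \eqref{eq:drift} holds with $\gamma=\gamma_2$, $\mathsf A=\{|\Psi_+|>k_0\}$ and $\mathsf A'=\emptyset$.

Next put
\[
\Phi=\Psi_-+\tfrac12\Psi_++(\tfrac12-\theta)\Psi_0,\qquad \Phi_0=k_0+C_3\log Q .
\]
If $|\Psi_+|\le k_0$ and $\Phi\ge\Phi_0$, then $\Psi_-\ge C_3\log Q$. By \eqref{eq:field}, (c) and (d), the drift of $\Phi$ is then at most
\[
\tr(\Pi_-B)-\theta(b-\alpha^*)-\frac{\tr B}{4d}+6d\sqrt\delta\le\frac\theta8-\frac\theta4+\frac\theta{16}=-\frac\theta{16}.
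\]
Thus \eqref{eq:drift} holds for $V=\chi((\Phi-\Phi_0)_+)$, with $\mathsf A=\{\Phi>\Phi_0+1\}$ and $\mathsf A'=\{|\Psi_+|>k_0\}$.

In both cases $V_0\lesssim1$ by (A2), and $1/(m\gamma_2)\lesssim N_bN^{-1/2}$. Outside the two exceptional events we have $\Psi_+\le k_0$ and $(\frac12+\theta)\Psi_-\le\Phi_0+1+k_0/2$. This confines the singular values of $R$ to $[Q^{-C_5},Q^{C_5}]$. Apply \eqref{eq:count} twice and sum over the levels.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:shape}]
Let $\sigma=N_b\wedge\min\{i:W_{im}>N^2\}$. Since the ladder is fixed, $\sigma<N_b$ requires a large move, so $\Prob(\sigma<N_b)\lesssim N^{-9}$. Within a block, the singular values change by a factor of at most $2$. The theorem follows from Proposition \ref{pr:count} with $\gamma_1=0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:oracle}}

Put $s^2=Q^{-4C_5}/(32d^2)$. By Lemma \ref{le:compare}, at every level of a tuned block,
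\begin{equation}\label{eq:small}
\E\cD(y)\lesssim\delta\qquad\text{for }y\sim N(0,\Sigma),\quad\Sigma\preceq s^2I .
\end{equation}
We first pass from these short steps to the steps of the competitor.

\begin{lemma}\label{le:long}
For $z\in\R^d$ and every integer $k\ge1$, we have $\cD(z)\le10e^{|z|^2/2}k\sqrt{\cD(z/k)}$.
\end{lemma}

\begin{proof}
Put $\varepsilon=|z|^2/2$ and $q=k^2\cD(z/k)$. We may assume $q\le1$. Let $W'(x)$ be the derivative of $t\mapsto W(x+tz)$ at $0$, and let $h\ge0$. If $W'(x)\le h$, then $\bpi\ge e^{-h-\varepsilon}\bpi(x)$ on the segment from $x$ to $x+z$. Cutting this segment into $k$ pieces, and doing the same for $-z$, gives
\begin{equation}\label{eq:seg}
\int_{\{\pm W'\le h\}}\bpi(x)\big(F(x)-F(x\pm z)\big)^2\ud x\le e^{h+\varepsilon}q .
\end{equation}
If $W'(x)>h$, then $\bpi(x)\le e^{\varepsilon-h}\bpi(x-z)$. Using \eqref{eq:seg} with the lower sign and threshold $0$, we get $\mu(W'>h)\le2e^\varepsilon q+2e^{\varepsilon-h}$. The same bound holds for $\mu(W'<-h)$.

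In the integral defining $\cD(z)$, use \eqref{eq:seg} where $W'(x)\le h$ or $W'(x+z)\ge-h$. The rest of the integral is at most $\mu(W'>h)+\mu(W'<-h)$. Hence $\cD(z)\le e^\varepsilon(6e^hq+4e^{-h})$. Let $e^{-h}$ tend to $\sqrt q$.
\end{proof}

\begin{lemma}\label{le:block}
In a tuned block, for $|f|\le1$,
\[
\Big|\frac1m\sum_{n=1}^m\E f(X_n^{(1)})-\pi(f)\Big|\lesssim\sqrt\delta+\sqrt{\Var_{\bpi}(F)} .
\]
\end{lemma}

\begin{proof}
Modify the coupling of the frozen chain with $\xi$ in Lemma \ref{le:couple}, by coupling their proposed points maximally. If $|x-x'|\le N^{-3}$, the proposals from $x$ and $x'$ differ with probability at most
\[
\E\big[1\wedge|(\Gamma^{(\ell)})^{-1}(x-x')|/\tau\big]\lesssim N^{-3/2}.
\]
Decisions still differ with probability $O(N^{-2})$. As long as neither failure occurs, each replica, followed through the swaps, agrees in the two chains from its first accepted Metropolis move onwards.

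The Hessian bound and the event $\tau\le Q^{-C_5}/(2\sqrt d)$ show that every Metropolis proposal is accepted with probability at least $Q^{-C}$. So the expected time until all replicas agree, or the coupling fails, is $\tO(1)$. The average law of $\bX_1,\dots,\bX_m$ is therefore within $\tO(1/m)$ of $F_+^2\bpi$ in total variation. Conclude by Lemma \ref{le:local} and $\|F^2-1\|_1\le2\|F-1\|_2\le3\sqrt{\Var_{\bpi}(F)}$.
\end{proof}

Let $\sigma$ be as in Proposition \ref{pr:count}. Suppose that some of the tuned blocks are designated as \emph{good}, according to their initial state. The block averages minus their conditional expectations are bounded martingale differences. Hence Lemma \ref{le:block} gives
\begin{multline}\label{eq:error}
\E\Big|\frac1N\sum_{n=1}^Nf(X_n^{(1)})-\pi(f)\Big|\lesssim N^{-1/4}+\Prob(\sigma<N_b)\\
+\frac1{N_b}\E\sum_{i<\sigma}\Big[\1\{i\text{ not good}\}+\1\{i\text{ good}\}\big(\sqrt{\delta_i}+\sqrt{\Var(F_i)}\big)\Big].
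\end{multline}

\begin{proof}[Proof of Theorem \ref{th:oracle}]
Use the stopping time from the proof of Theorem \ref{th:shape}, and let every tuned block be good. At level $\ell$, let $z\sim N(0,\beta^{(\ell)}\Sigma^{(\ell)})$. Put $k=\lceil\sqrt a/s\rceil$ and $p=1/(4a)$. Then $\E e^{p|z|^2}\le(1-2pa)^{-1/2}=\sqrt2$. Lemma \ref{le:long} and $\cD\le2$ give
\[
\cD(z)\le10\big[e^{|z|^2}k^2\cD(z/k)\big]^{p/2}.
\]
By the Cauchy--Schwarz and Jensen inequalities and \eqref{eq:small},
\[
2\cE_{M_\ell^\circ}(F)=\E\cD(z)\le C\big[k^2\E\cD(z/k)\big]^{p/2}\lesssim\delta^{1/(8a)} .
\]
With Lemma \ref{le:local} and \eqref{eq:T}, this gives $\Var(F)\lesssim T\delta^{1/(8a)}$. Insert this into \eqref{eq:error}. The theorem follows from Jensen's inequality, Proposition \ref{pr:count} and $T\ge1/(2L+2)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:mixture}}

Take $A=\Sigma_*^{1/2}$. After the change of variables,
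\[
U=-\log\sum_kw_ke^{-q_k},\qquad q_k(x)=|x-c_k|^2/2 .
\]
By Section \ref{sec:class}, (A1)--(A2) hold once $Q$ is replaced by a fixed power of itself. Note that $K\le1/w\le Q$.

Let $\nu_{k,\beta}=N(c_k,I/\beta)$ and $z(\beta)=(\beta/2\pi)^{d/2}\int e^{-\beta U}$. For $\beta\le1$ we have $\sum_kw_ke^{-\beta q_k}\le e^{-\beta U}\le\sum_ke^{-\beta q_k}$. Hence
\begin{equation}\label{eq:sandwich}
1\le z(\beta)\le1/w,\qquad w^2\sum_k\nu_{k,\beta}\le\pi_\beta\le\sum_k\nu_{k,\beta}.
\end{equation}
For $\beta\ge1$, Jensen's inequality gives $z(\beta)\le1$.

For a function $\varphi$ on $\R^d$, and with $y\sim N(0,s^2I/\beta)$, put
\[
\cL_\beta(\varphi)=\E\int\big[\pi_\beta(x)\wedge\pi_\beta(x+y)\big]\big(\varphi(x)-\varphi(x+y)\big)^2\ud x .
\]
Let $\cL^{(\ell)}(F)$ be the form $\cL_{\beta^{(\ell)}}$ applied in coordinate $\ell$ and integrated over the other coordinates. By \eqref{eq:small}, $\cL^{(\ell)}(F)\lesssim\delta$ in a tuned block.

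We use one result from the literature \cite[Theorem 1]{alpw}: if $s^2\le1/d$, the Metropolis chain for $N(0,I)$ with increments $N(0,s^2I)$ has spectral gap at least $s^2/C$. With \eqref{eq:sandwich}, it gives
\begin{equation}\label{eq:within}
\Var_{\nu_{k,\beta}}(\varphi)\lesssim\cL_\beta(\varphi).
\end{equation}

We first show that suitable ladders mix. The idea of carrying one replica to the hottest level comes from \cite{mz,wsh1}. What keeps the cost polynomial in the number of modes is the estimate \eqref{eq:mono}.

\begin{proposition}\label{pr:gap}
Put $g_\ell=\log(\beta^{(\ell)}/\beta^{(\ell+1)})$. Suppose that $g_\ell\le e$ and $dg_\ell^2\le C\log(2/w)$ for all $\ell$, and that $\beta^{(L)}\le D^{-2}$. Then, for all $F\in L^2(\bpi)$,
\[
\Var_{\bpi}(F)\lesssim\cE(F):=\cE_{\bS}(F)+\sum_\ell\cL^{(\ell)}(F).
\]
\end{proposition}

\begin{proof}
We abbreviate $\pi_{\beta^{(\ell)}}$ to $\pi_\ell$, and similarly for other objects indexed by $\beta$.

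\emph{Step 1: overlaps.} For probability densities, $\int p\wedge q\ge\frac12(\int\sqrt{pq})^2$. In our case,
\[
\int\sqrt{\nu_{k,\ell}\nu_{k,\ell+1}}=\cosh(g_\ell/2)^{-d/2}\ge e^{-dg_\ell^2/16},\qquad
\int\sqrt{\nu_{j,\beta}\nu_{k,\beta}}=e^{-\beta|c_j-c_k|^2/8}.
\]
So $\nu_{k,\ell}\wedge\nu_{k,\ell+1}$ has mass at least $Q^{-C}$.

Join $j$ and $k$ if $|c_j-c_k|^2\le6\log Q$, and call the connected components \emph{clusters}. For joined indices, compare the two means of $\varphi$ with its mean under the normalised measure $\nu_{j,\beta}\wedge\nu_{k,\beta}$, using \eqref{eq:within}. Chaining these comparisons gives
\begin{equation}\label{eq:cluster}
\int\big(\varphi-\nu_{k,\beta}(\varphi)\big)^2\ud\nu_{j,\beta}\lesssim\cL_\beta(\varphi)
\end{equation}
for $j,k$ in the same cluster. At $\beta=\beta^{(L)}$, the same bound holds for all $j,k$.

\emph{Step 2: masses of clusters.} Let $\phi_k=w_ke^{U-q_k}$, so that $\sum_k\phi_k=1$ and $\phi_k\pi_\beta\le\nu_{k,\beta}$. For a cluster $J$, let $\phi_J=\sum_{k\in J}\phi_k$ and $p_\beta(J)=\pi_\beta(\phi_J)$. Since $\nabla U=\sum_j\phi_j(x-c_j)$, the divergence of $(x-c_k)\phi_ke^{-\beta U}$ is
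\[
\phi_ke^{-\beta U}\Big[d-2\beta q_k+(1-\beta)\sum_j\phi_j\big(q_j-q_k-\tfrac12|c_j-c_k|^2\big)\Big].
\]
This function has integral zero. Sum it over $k\in J$. The terms with $j\in J$ have a nonpositive sum, because $q_j-q_k$ is antisymmetric. For $j\notin J$, use $q_j-q_k\le\log(1/(w\phi_j))$ to get
\[
\phi_j\big(q_j-q_k-\tfrac12|c_j-c_k|^2\big)\le\phi_j\log\frac{Q^{-3}}{w\phi_j}\le Q^{-2}.
\]
It follows that $2\beta\sum_{k\in J}\pi_\beta(\phi_kq_k)\le(d+1/Q)p_\beta(J)$. Since $U\le q_k+\log(1/w)$,
\begin{equation}\label{eq:mono}
\frac{\ud}{\ud\beta}\log\big[z(\beta)p_\beta(J)\big]=\frac d{2\beta}-\frac{\pi_\beta(\phi_JU)}{p_\beta(J)}\ge-\frac1{2Q\beta}-\log\frac1w .
\end{equation}
Define the probability measures
\[
\tilde\pi_\ell=\sum_J\frac{p_{\ell+1}(J)}{p_\ell(J)}\,\phi_J\pi_\ell .
\]
By \eqref{eq:mono}, every ratio in this sum is at most
\[
\kappa_\ell=e^{g_\ell/(2Q)}\,w^{-(\beta^{(\ell)}-\beta^{(\ell+1)})}\,z(\beta^{(\ell)})/z(\beta^{(\ell+1)}).
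\]
Thus $\tilde\pi_\ell\le\kappa_\ell\pi_\ell$. The factors telescope, so any product of consecutive $\kappa_\ell$ is at most $4w^{-2}$.

\emph{Step 3: one swap.} Let $\varphi(x,y)$ be a function of coordinates $\ell$ and $\ell+1$. Write $\approx$ for equality up to $\tO(\sqrt{\cE(\varphi)})$. We claim that
\begin{equation}\label{eq:bond}
(\nu_{k,\ell}\otimes\pi_{\ell+1})(\varphi)\approx(\tilde\pi_\ell\otimes\nu_{k,\ell+1})(\varphi).
\end{equation}
Put $[k,j]=(\nu_{k,\ell}\otimes\nu_{j,\ell+1})(\varphi)$, and choose an index $k_J$ in each cluster. By \eqref{eq:sandwich}, \eqref{eq:cluster} and $\phi_J\pi_\beta\le\sum_{j\in J}\nu_{j,\beta}$, the two sides of \eqref{eq:bond} are respectively
\[
\approx\sum_Jp_{\ell+1}(J)[k,k_J]\qquad\text{and}\qquad\approx\sum_Jp_{\ell+1}(J)[k_J,k].
\]

Let $\bar\nu_k$ be the normalisation of $\nu_{k,\ell}\wedge\nu_{k,\ell+1}$. By \eqref{eq:within} and tensorisation, the variance of $\varphi$ under $\nu_{k,\ell}\otimes\nu_{j,\ell+1}$ is $\tO(\cE(\varphi))$. By Step 1, therefore, $[k,j]\approx(\bar\nu_k\otimes\bar\nu_j)(\varphi)$. Moreover,
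\[
\bar\nu_k(x)\bar\nu_j(y)\lesssim\pi_\ell(x)\pi_{\ell+1}(y)\wedge\pi_\ell(y)\pi_{\ell+1}(x),
\]
so the swap form gives $(\bar\nu_k\otimes\bar\nu_j)(\varphi)\approx(\bar\nu_j\otimes\bar\nu_k)(\varphi)$. Thus $[k,j]\approx[j,k]$, which proves \eqref{eq:bond}.

\emph{Step 4: conclusion.} Let $F^{[\ell]}$ be the integral of $F$ over the coordinates above $\ell$. Then $\Var(F)=\sum_\ell\E\Var_{\pi_\ell}(F^{[\ell]})$, where $\E$ integrates over the coordinates below $\ell$. Fix $\ell$ and those coordinates. For $i\ge\ell$, let $a_i(k)$ be the integral of $F$ against
\[
\tilde\pi_\ell\otimes\dots\otimes\tilde\pi_{i-1}\otimes\nu_{k,i}\otimes\pi_{i+1}\otimes\dots\otimes\pi_L .
\]
Apply \eqref{eq:bond} at levels $i$ and $i+1$, after integrating out the other levels from $\ell$ to $L$. By Step 2, that integration is against a measure at most $4w^{-2}$ times the stationary one. Jensen's inequality therefore gives $\E(a_i(k)-a_{i+1}(k))^2\lesssim\cE(F)$. In the same way, \eqref{eq:cluster} at level $L$ gives $\E(a_L(k)-a_L(1))^2\lesssim\cE(F)$. Finally, by \eqref{eq:sandwich},
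\[
\Var_{\pi_\ell}(F^{[\ell]})\le\sum_k\Big\{\Var_{\nu_{k,\ell}}(F^{[\ell]})+\big(a_\ell(k)-a_L(1)\big)^2\Big\},
\]
and \eqref{eq:within} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mixture}]
Put $\lambda=\log(2/w)$.

\emph{Energies in a tuned block.} Fix a level, with inverse temperature $\beta$. For a Borel set $\mathsf B\subset\R^d$, \eqref{eq:sandwich} gives
\[
\int_{\mathsf B}\varphi^2\ud\pi_\beta\le2\sum_k\big\{\nu_{k,\beta}(\varphi)^2\nu_{k,\beta}(\mathsf B)+\Var_{\nu_{k,\beta}}(\varphi)\big\}.
\]
Apply this to $F$ in coordinate $\ell$. By \eqref{eq:sandwich} and \eqref{eq:within},
\[
\mu(x^{(\ell)}\in\mathsf B)\le2w^{-4}\pi_\beta(\mathsf B)+\tO(\delta).
\]
For $|p|\le1/2$, the bounds on $z$ give
\[
\pi_\beta\big(e^{p(\beta U-d/2)}\big)=e^{-pd/2}(1-p)^{-d/2}\frac{z(\beta(1-p))}{z(\beta)}\le w^{-1}e^{dp^2/2}.
\]
By Chernoff's inequality,
\begin{equation}\label{eq:conc}
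\mu\big(|\beta U(x^{(\ell)})-d/2|>t\big)\le4w^{-5}\exp\Big\{-\frac{t^2}{2d}\wedge\frac t4\Big\}+\tO(\delta),
\end{equation}
where the minimum is taken before the sign. Choose $t_*=C(\sqrt{d\lambda}+\lambda)\ge\sqrt d$ so that the first term is at most $0.01$ at $t=t_*$.

\emph{The temperature updates do not pump energy.} By \eqref{eq:conc}, there is a threshold $W_*\lesssim1$ with $\mu(W>W_*)\lesssim\delta$ in every tuned block. With probability $1-\tO(\delta)$, some $\xi_j$ then has $W(\xi_j)\le W_*$ and the coupling of Lemma \ref{le:couple} succeeds. In that case the block ends with energy at most $K_*m$, for a fixed $K_*$ with $Q\le K_*\lesssim1$. Call an index $i$ \emph{excited} if $W_{im}>K_*m$. The index $0$ is not excited, and whenever $W_{im}\le N^2$,
\begin{equation}\label{eq:excited}
\Prob(i+1\text{ is excited}\mid\text{past})\lesssim\delta_i+\1\{i\text{ is not tuned}\}.
\end{equation}

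Let $\sigma$ be the first $i$ such that either a large move has occurred by time $im$, or more than $N_bN^{-1/12}$ of the indices $0,\dots,i$ are excited. Truncate $\sigma$ at $N_b$. For $i<\sigma$, the last index that is not excited lies at most $N^{11/12}$ iterations back. Over that time the temperature updates multiply the energy by at most $\exp\tO(N^{-1/24})\le2$. So $W_{im}\lesssim N^{11/12}$, and in particular $W_{im}\le N^2$. Moreover,
\[
\gamma_1\sum_{i<\sigma}W_{im}\lesssim N^{-23/24}N_b\big(m+N^{-1/12}N^{11/12}\big)\lesssim N_bN^{-1/8}.
\]
Proposition \ref{pr:count} now gives
\begin{equation}\label{eq:total}
\E\sum_{i<\sigma}\big(\delta_i+\1\{i\text{ is not tuned}\}\big)\lesssim N_bN^{-1/8}.
\end{equation}
By \eqref{eq:excited} and Markov's inequality, $\Prob(\sigma<N_b)\lesssim N^{-1/8+1/12}=N^{-1/24}$.

\emph{The ladder.} Fix $\ell$, and put $g=e^{\rho^{(\ell)}}\le e$. Suppose that $\beta U$ is within $t_*$ of $d/2$ at both levels $\ell$ and $\ell+1$. Then
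\[
E=(\beta^{(\ell)}-\beta^{(\ell+1)})\big(U(x^{(\ell+1)})-U(x^{(\ell)})\big)
\]
is within $2t_*\sinh g$ of $d(\cosh g-1)$. Consequently
\[
dg^2/2-6t_*g\le E\le dg^2+6t_*g .
\]
Put $g_+=24t_*/d$ and $g_-=1/(100t_*)$. Then $E\ge100$ if $g\ge g_+$, and $E\le0.07$ if $g\le g_-$. By \eqref{eq:conc}, in a tuned block,
\[
\mu(\varpi^{(\ell)})\le0.03+\tO(\delta)\ \text{ if }g\ge g_+,\qquad
\mu(\varpi^{(\ell)})\ge0.9-\tO(\delta)\ \text{ if }g\le g_- .
\]
By Lemmas \ref{le:couple} and \ref{le:local}, the expected block average of $\varpi^{(\ell)}_{\bbeta_{n-1}}(\bX_n)$ differs from $\mu(\varpi^{(\ell)})$ by at most $6\sqrt\delta+\tO(N^{-1/4})\le0.01+\tO(\delta)$.

Take $V=\chi\big(\operatorname{dist}(\rho^{(\ell)},[\log g_-,\log g_+])\big)$. The truncation in \eqref{eq:rho} does not increase $V$, because $\log g_-<1$. So \eqref{eq:drift} holds with $\gamma=\gamma_1$, with $\mathsf A=\{g\notin[g_-/e,eg_+]\}$, and with $\mathsf A'$ the event that the block is not tuned.

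Call a block good if it is tuned and $g_\ell\in[g_-/e,eg_+]$ for every $\ell$. By \eqref{eq:count} and \eqref{eq:total}, the expected number of blocks before $\sigma$ that are not good is $\tO(N_bN^{-1/24})$.

\emph{Conclusion.} In a good block, $dg_\ell^2\le C\lambda$. This follows from $g_\ell\le eg_+$ if $d\ge\lambda$, and from $g_\ell\le e$ otherwise. The assumption on $L$ gives $\beta^{(L)}\le\exp\{-(L-1)g_-/e\}\le D^{-2}$. Proposition \ref{pr:gap} therefore yields $\Var(F)\lesssim\delta$. By \eqref{eq:error}, \eqref{eq:total} and Jensen's inequality, the error is $\tO(N^{-1/24}+N^{-1/16})$.
\end{proof}

\subsection{Proof of Proposition \ref{pr:cov}}

Write $x=(x_1,x_\perp)\in\R\times\R^2$. Then $\pi_\beta=p_\beta\otimes N(0,I/\beta)$ for a symmetric density $p_\beta$ on $\R$. By \eqref{eq:sandwich} in dimension one, $p_\beta$ has variance at least $D^2/2$, and
\[
\iint p_\beta(t)\wedge p_\beta(t')\,\ud t\,\ud t'\le\Big(\int\sqrt{p_\beta}\Big)^2\le C\beta^{-1/2}.
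\]
Let $\varphi(x_\perp)=(1-|x_\perp|)_+$ and $F=\sum_\ell\varphi(x_\perp^{(\ell)})$. Then $\cE_{\bS}(F)=0$ and $\Var(F)\ge\Var_\pi(\varphi)\ge1/C$.

Consider a level with parameters $\beta$ and $\sigma$. The increment $(y_1,y_\perp)$ has independent parts. The density of $y_1$ is at most $C/(\sigma D)$, and $y_\perp\sim N(0,\sigma^2I/\beta)$. Since $\pi_\beta(x)\le\beta p_\beta(x_1)$,
\begin{align*}
\cE_{M_\ell^\circ}(F)&\le\beta\;\E\!\int p_\beta(t)\wedge p_\beta(t+y_1)\,\ud t\;\;\E\!\int\big(\varphi(v)-\varphi(v+y_\perp)\big)^2\ud v\\
&\le\beta\,\frac C{\sigma D\sqrt\beta}\Big(1\wedge\frac{\sigma^2}\beta\Big)\le\frac CD .
\end{align*}
Summing over the levels and using \eqref{eq:T} gives $LT\ge D/C$. \qed

\end{document}
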